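# Regularized Risk Minimization from Matrix-Vector Products: Optimal Randomized Rates and a Separation from Deterministic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch solvers for linear models access the data through matrix-vector products. At condition number $\kappa$, conjugate gradients and Nesterov's method use about $\sqrt\kappa$ products, and for general matrices no algorithm, randomized or not, does better. The hard instances are rotated, however, so they say nothing about data tied to a basis, such as nonnegative data. We determine the complexity for nonnegative data up to logarithmic factors. Deterministic algorithms still need $\sqrt\kappa$ products, whereas the randomized complexity is $\kappa^{1/3}$. For Lipschitz losses over an $\ell_p$ ball with $2\le p\le\infty$, the randomized complexity is $\epsilon^{-2/3}$ for every $p$, whereas deterministic algorithms need $\epsilon^{-p/(p+1)}$. For positive definite systems with nonnegative entries, the two complexities are $\kappa^{2/5}$ and $\kappa^{1/2}$. All upper bounds follow from one learning theorem: $\tilde O(\delta^{-2})$ products approximate any matrix $A$ in spectral norm, to within $\delta$ times the spectral norm of its entrywise absolute value.

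## 1 Introduction

Linear models remain a basic tool of machine learning, and much of the theory of large scale optimization was developed to train them. Ridge regression, logistic regression and support vector machines all solve a regularized risk minimization problem

$$
\min_{w\in\mathbb R^d}\ J(w):=\underbrace{\Omega(w)}_{\text{regularizer}}+\underbrace{\frac1n\sum_{j=1}^n\ell_j(\langle a_j,w\rangle)}_{\text{empirical risk}},\tag{1}
$$

where $\Omega$ and the losses $\ell_j$ are convex, and the examples $a_j$ are the rows of a matrix $A$. A batch first order method touches the data only by forming $Aw$ and $A^\top\alpha$. We ask how many such products are necessary.

Suppose the losses are 1-smooth and $\Omega$ is $\lambda$-strongly convex. With $\kappa=\|A\|^2/(n\lambda)$, accelerated gradient methods need $\tilde O(\sqrt\kappa)$ products [1]. For Lipschitz losses on a Euclidean ball, smoothing gives $O(1/\epsilon)$ [2]. The $\sqrt\kappa$ rate is optimal for deterministic algorithms [3], and up to logarithms for randomized ones [4]. Both proofs hide the matrix behind a rotation, which destroys nonnegativity.Faster rates are known when the spectrum decays. Liu et al. [5] solve least squares with $\tilde O((\|A\|_F^2/(n\lambda))^{1/3})$ gradients. Karmarkar, O'Carroll and Sidford [6, 7] solve zero-sum games and hard margin SVMs with $\tilde O(\epsilon^{-2/3})$ products, by building a low rank model of the matrix. Kornowski and Shamir [8] prove a deterministic $\tilde\Omega(\epsilon^{-2/3})$ bound for games between a simplex and any $\ell_p$ ball, and ask about randomized algorithms. Wu and Fang [9] give randomized lower bounds for $p=1,2$. In these problems randomization has not lowered the exponent.

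Two common situations are left open by this work. The first is *nonnegative data*, such as counts, pixels, graphs and many kernels. These matrices need not be close to low rank, and the standard lower bounds do not apply to them. The latter difficulty is noted in [10], which treats packing and covering programs. The second is *$\ell_p$ geometry with $p>2$*, for example bounded weights applied to normalized histograms. Here we know of no bound below $O(1/\epsilon)$, a rate obtained from prox-functions built on the absolute entries of $A$ [11, 12].

Our first contribution is to determine the randomized complexity in both situations. Our second is to show that it is polynomially smaller than the deterministic complexity. Table 1 summarizes the results. A separation was known for oracles that read one example at a time [13]. Here every query reads the whole data set and is answered exactly. In the last row, the oracle is the ordinary gradient oracle of a convex quadratic.

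| Problem | Earlier upper bound | Deterministic | Randomized |
|---|---|---|---|
| Smooth loss, $A\ge0$ | $\tilde O(\kappa^{1/2})$ | $\Omega(\kappa^{1/2})$ | $\tilde\Theta(\kappa^{1/3})$ |
| Lipschitz loss, $\ell_p$ ball, $2<p\le\infty$ | $\tilde O(\epsilon^{-1})$ | $\Omega(\epsilon^{-p/(p+1)})$ | $\tilde\Theta(\epsilon^{-2/3})$ |
| Quadratic, entrywise nonnegative Hessian | $\tilde O(\kappa^{1/2})$ | $\Omega(\kappa^{1/2})$ | $\tilde\Theta(\kappa^{2/5})$ |

*Table 1. Number of products. The last two columns are proved in this paper.*

As in [6, 7], we split $A$ into an explicit model and a small residual, and pay only for the residual. The new ingredient is a way to learn a model of *high rank*. We show that $\tilde O(\delta^{-2})$ products give spectral error $\delta\||A|\|$, where $|A|$ is the entrywise absolute value. The norm $\||A|\|$ never exceeds $\|A\|_F$, and it equals $\|A\|$ when $A\ge0$.

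The closest earlier result is by Jambulapati et al. [14]. They recover spectral approximations of Laplacians and other structured matrices from products, with an unoptimized polynomial dependence on the accuracy. The rates in Table 1 require the sharp dependence $\delta^{-2}$.

**Outline of the paper.** Section 2 defines the problems and rescales the matrix. Section 3 proves the learning theorem, and Section 4 applies it to risk minimization. Section 5 proves the lower bounds. Appendix A states the standard facts that we cite.

## 2 Preliminaries

A *query* maps $(w,\alpha)$ to $(Aw,A^\top\alpha)$. The algorithm knows everything except $A$, arithmetic is exact, and only queries are counted. A randomized algorithm has a fixed query budget and must succeed with probability at least $2/3$ on every instance.

### 2.1 Assumptions on the problems

**Problem S.** In (1), $\Omega$ is closed and $\lambda$-strongly convex, each $\ell_j'$ is 1-Lipschitz, and $\||A|\|^2\le\kappa n\lambda$ for a given $\kappa\ge1$. From $w_0\in\operatorname{dom}\Omega$, find $w$ with

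$$J(w)-J^*\le\epsilon\,(J(w_0)-J^*).\tag{2}$$

When $A\ge0$, this $\kappa$ is the usual condition number. The regularizer may contain constraints or an $\ell_1$ penalty.

**Problem L$_p$.** Let $2\le p\le\infty$ and $1/p+1/q=1$. In (1), $\Omega$ is closed with nonempty domain inside the unit $\ell_p$ ball, $\|a_j\|_q\le1$, and each $\ell_j$ is 1-Lipschitz. The entries of $A$ may have any signs. Find $w$ with $J(w)-J^*\le\epsilon$.

**Problem K.** Let $J(w)=\frac12w^\top Hw-\langle c,w\rangle$, where $H$ is symmetric and entrywise nonnegative, and $\lambda I\preceq H\preceq\kappa\lambda I$. A query returns $Hw$. Find $w$ satisfying (2) with $w_0=0$. Ridge regression with a nonnegative kernel has this form.

### 2.2 Balancing the matrix

We cannot multiply by $|A|$, but Indyk's sketch [15] does so approximately.

**Property 1.** *Let $M$ have at most $N$ rows, and let $v\ge0$ be known. With probability at least $1-\xi$, $O(\log(N/\xi))$ products with $M$ give a vector $\tilde v$ such that $|M|v\le\tilde v\le4|M|v$.*

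*Proof.* Multiply $M$ by $(c_jv_j)_j$, where the $c_j$ are independent standard Cauchy variables. The $i$-th output is distributed as $(|M|v)_i$ times a standard Cauchy variable. The absolute value of that variable is below $1/2$ with probability less than $0.3$, and above $2$ with probability less than $0.3$. Repeat, and return twice the coordinatewise median of the absolute outputs. Hoeffding's inequality and a union bound give the claim. ∎

**Lemma 2.** *Let $S$ be a symmetric $N\times N$ matrix with $N\ge2$ and $\||S|\|\le1/8$. With probability at least $1-\xi$, $O(\log^2(N/\xi))$ products give a vector $u$ such that*

$$u\ge\mathbf 1,\qquad\|u\|^2\le4N,\qquad|S|u\le u.\tag{3}$$

*Proof.* Let $v_0=\mathbf 1$, and let $v_{t+1}$ be the estimate of $|S|v_t$ from Property 1. Then $\|v_{t+1}\|\le\|v_t\|/2$. For $k=\lceil\log_2\sqrt N\rceil$ this gives $v_k\le\mathbf 1=v_0$. Set $u=v_0+\dots+v_{k-1}$. Then $\|u\|\le2\sqrt N$ and $|S|u\le v_1+\dots+v_k\le u$. ∎

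**Notations.** An unmarked norm is Euclidean for vectors and spectral for matrices. The symbols $|\cdot|$ and $\le$ act entrywise, and $\preceq$ is the semidefinite order. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. We write $J^*=\min J$. Tildes hide powers of $\log(nd\kappa/\epsilon)$.

## 3 Learning the Data Matrix

Fix a symmetric $S$ and a vector $u$ satisfying (3). For a symmetric matrix $B$, define its *balanced rows* by

$$\rho_i(B):=(B_{ij}u_j/u_i)_{j=1}^N .$$

Let $\mathcal K_1$ be the set of symmetric $B$ with $\|\rho_i(B)\|_1\le1$ for all $i$. This set is compact and convex, and it contains $S$. Each member has spectral norm at most 1, because it is similar to a matrix with absolute row sums at most 1.

A *probe* is a query vector $s$ with $|s|\le u$. Probes give lower bounds on the rows:

$$|(Bs)_i|/u_i\le\|\rho_i(B)\|_1.\tag{4}$$

Put $r=1+1/\ln(2N)$ and $\sigma=1/(8\ln(2N))$. The method is given in Algorithm 1.

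> **Algorithm 1** Learning $S$, with parameter $\delta\in(0,1)$.
>
> 1. Set $\pi_{1,i}\leftarrow1$ for all $i$, and $T\leftarrow\lceil32\ln^2(2N)/\delta^2\rceil$.
> 2. For $t=1,\dots,T$, perform Steps 3 to 7.
> 3. Let $B_t$ maximize $\psi_t(B):=\sum_i\pi_{t,i}\,(2-\|\rho_i(B)\|_r^2)$ over $\mathcal K_t$.
> 4. Run Algorithm 2 on $E=S-B_t$. Let $\mathcal X_t$ consist of its probes and the zero vector.
> 5. Set $e_{t,i}\leftarrow\max_{s\in\mathcal X_t}|((S-B_t)s)_i|/u_i$.
> 6. Set $\mathcal K_{t+1}\leftarrow\{B\in\mathcal K_t:Bs=Ss\text{ for all }s\in\mathcal X_t\}$.
> 7. Set $\pi_{t+1,i}\leftarrow\pi_{t,i}(1+\sigma e_{t,i}^2/2)$.
> 8. Return $\bar B=\frac1T\sum_tB_t$.

The analysis rests on two relations. The first says that every row has a small total error:

$$\sum_{t=1}^Te_{t,i}^2\le32\ln^2(2N)\quad\text{for all }i.\tag{5}$$

The second says that the observed row errors control the residual in every direction:

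$$|v^\top(S-B_t)v|\le52\sum_i(\delta+e_{t,i})v_i^2\quad\text{for all }v\text{ and }t.\tag{6}$$

No single $B_t$ has to be accurate, since different rows may be wrong in different rounds. Averaging removes this difficulty.

**Lemma 3.** *If (5) and (6) hold, then $\|S-\bar B\|\le104\delta$.*

*Proof.* By (5) and Cauchy–Schwarz, $\frac1T\sum_te_{t,i}\le\delta$ for each $i$. Now average (6) over $t$. ∎

### 3.1 Bounding the error of every row

For one row, (5) is a mistake bound of the kind given by $p$-norm algorithms [16]. Symmetry couples the rows, so they cannot be learned separately. The weights $\pi_{t,i}$ give priority to rows that have already erred.

**Lemma 4 (Eq. (5)).** *Algorithm 1 satisfies (5), however the probes are chosen.*

*Proof.* On $\mathbb R^N$ we have $\|v\|_r\le\|v\|_1\le\sqrt8\,\|v\|_r$. Hence every factor $2-\|\rho_i(B)\|_r^2$ lies in $[1,2]$ for $B\in\mathcal K_1$.

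Take any $B\in\mathcal K_{t+1}$. By Fact A1 and the first order optimality of $B_t$ on $\mathcal K_t$,

$$
\psi_t(B)\le\psi_t(B_t)-\sigma\sum_i\pi_{t,i}\|\rho_i(B-B_t)\|_1^2\le\psi_t(B_t)-\sigma\sum_i\pi_{t,i}e_{t,i}^2 .
$$

The second step uses (4) and the fact that $B$ agrees with $S$ on $\mathcal X_t$. On the other hand, Step 7 gives

$$\psi_{t+1}(B)\le\psi_t(B)+\sigma\sum_i\pi_{t,i}e_{t,i}^2.$$

So $\max_{\mathcal K_t}\psi_t$ never increases. It starts at no more than $2N$, and $S\in\mathcal K_{T+1}$. Therefore $\pi_{T+1,i}\le\psi_{T+1}(S)\le2N$.

Finally, $e_{t,i}\le2$ by (4), and $\ln(1+x)\ge x/2$ on $[0,1]$. Thus

$$\frac\sigma4\sum_te_{t,i}^2\le\ln\pi_{T+1,i}\le\ln(2N).\qquad∎$$

### 3.2 Certifying the residual

Algorithm 2 produces probes for which (6) holds. It runs the power method on a rescaled residual and cuts the result into dyadic level sets. Such level sets were used by Bilu and Linial [17] to bound spectral norms. Progress is measured by the trace of a high power, as in filtering algorithms for robust estimation [18].

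Let $m=\lceil\log_4(96N)\rceil$, $h=\lceil\log_4(8N/\delta)\rceil$ and $\theta_l=2^{-l}\delta^{-1/2}$.

> **Algorithm 2** Probing a symmetric matrix $E$ with $\|E\|\le2$.
>
> 1. Set $z\leftarrow\delta\mathbf 1$. Repeat Steps 2 to 5 for $P$ passes.
> 2. Let $Z=\operatorname{diag}(z)$ and $F=Z^{-1/2}EZ^{-1/2}$. Draw $g\sim\mathcal N(0,I)$, and compute $y=F^mg$ and $y'=Fy$. If $y'=0$, skip this pass.
> 3. Set $x=Z^{-1/2}y/\|y\|$, $x'=Z^{-1/2}y'/\|y'\|$ and $\mu_i=\max(|x_i|,|x_i'|)$.
> 4. For $l=0,\dots,h$, let $I_l=\{i:\mu_i\le\theta_lu_i\}$. Query the probes $x_{I_l}/\theta_l$ and $x'_{I_l}/\theta_l$.
> 5. Let $\mathcal D$ be the set of $i$ for which some probe $s$ of this pass has $|(Es)_i|\ge2z_iu_i$. Double $z_i$ for all $i\in\mathcal D$.

**Lemma 5 (Eq. (6)).** *Let $L=\ln(2N/(\delta\xi))$. For a suitable $P=O(L^4)$, Algorithm 2 makes $O(L^5)$ queries. With probability at least $1-\xi$, it ensures*

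$$|v^\top Ev|\le52\sum_i(\delta+e_i)v_i^2\quad\text{for all }v,$$

*where $e_i$ is the largest value of $|(Es)_i|/u_i$ over its probes.*

*Proof.* Step 5 preserves $z_i\le\max(\delta,e_i)$. So it suffices to show that $\phi:=\|F\|$ is at most 52 at the end. Define $\omega_i=(F^{2m})_{ii}$ and $W=\sum_i\omega_i$.

*The effect of doubling.* A pass replaces $F$ by $DFD$, where $D$ is diagonal with entries $2^{-1/2}$ on $\mathcal D$ and 1 elsewhere. Hence $\phi$ never increases. Jensen's inequality gives $(v^\top Fv)^{2m}\le v^\top F^{2m}v$ whenever $\|v\|\le1$. Apply this to $v=Dv_k$, where the $v_k$ form an orthonormal eigenbasis of $DFD$, and sum over $k$. The new trace satisfies

$$W^+\le\operatorname{tr}(DF^{2m}D)=W-\tfrac12\sum_{i\in\mathcal D}\omega_i.\tag{7}$$

*A good event.* Consider a pass that starts with $\phi>52$, and put $c=2\ln(192N)$. With probability at least $1/24$,

$$\|y\|^2\ge W/2,\qquad\|g\|^2\le48N,\qquad y_i^2\le c\,\omega_i\ \text{ and }\ y_i'^2\le c\,\phi^2\omega_i\ \text{ for all }i.\tag{8}$$

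Indeed, $\mathbb E\|y\|^2=W$ and $\mathbb E\|y\|^4\le3W^2$, so the first condition has probability at least $1/12$ by the Paley–Zygmund inequality. The second fails with probability at most $1/48$ by Markov's inequality. The last also fails with probability at most $1/48$, because $y_i$ and $y_i'$ are centered Gaussians with variances at most $\omega_i$ and $\phi^2\omega_i$.

Assume (8). The ratios $\|F^{j+1}g\|/\|F^jg\|$ are nondecreasing in $j$ by Cauchy–Schwarz. Since $W\ge\phi^{2m}$,

$$x'^\top Ex=\frac{\|y'\|}{\|y\|}\ge\Big(\frac{\|y\|}{\|g\|}\Big)^{1/m}\ge\frac\phi2.\tag{9}$$

*Splitting by levels.* We have $x^\top Zx=x'^\top Zx'=1$, $z_i\ge\delta$ and $u_i\ge1$. So $I_0$ contains every index. With $C_l=I_l\setminus I_{l+1}$, telescoping gives

$$
x'^\top Ex=x_{I_h}'^\top Ex_{I_h}+\sum_{l=0}^{h-1}\sum_{i\in C_l}\Big[x_i'\,(Ex_{I_l})_i+x_i\,(Ex'_{I_{l+1}})_i\Big].\tag{10}
$$

The first term is at most $2\theta_h^2\|u\|^2\le1$.

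For $i\in C_l$ we have $\theta_{l+1}u_i<\mu_i$. If also $i\notin\mathcal D$, the bracket is at most

$$2z_iu_i\mu_i(\theta_l+\theta_{l+1})\le6z_i\mu_i^2.$$

These brackets sum to at most 12, since $\sum_iz_i\mu_i^2\le2$.

For the indices in $\mathcal D$, we use $|v^\top Ev'|\le\phi\|Z^{1/2}v\|\|Z^{1/2}v'\|$ within each level, and then Cauchy–Schwarz across the levels. Their total contribution is at most

$$
\phi\sqrt h\Big(\frac{\|y_{\mathcal D}\|}{\|y\|}+\frac{\|y'_{\mathcal D}\|}{\|y'\|}\Big)\le\phi\sqrt h\,\big(\sqrt{2c\vartheta}+\sqrt{8c\vartheta}\big),\qquad\vartheta:=\frac1W\sum_{i\in\mathcal D}\omega_i,
$$

where we used (8) and (9). Altogether,

$$\phi/2\le13+\phi\sqrt{18ch\vartheta}.$$

As $\phi>52$, it follows that $\vartheta\ge1/(288ch)$.

*Conclusion.* Let $V=W\cdot\mathbf 1\{\phi>52\}$. By (7), $V$ never increases, and each pass multiplies its expectation by at most $1-1/(13824\,ch)$. Initially $V\le N(2/\delta)^{2m}$. Since $c,h,m=O(L)$, we have $\mathbb EV\le\xi$ after $O(L^4)$ passes. But $V\ge1$ whenever $\phi>52$, so that event has probability at most $\xi$. Each pass makes $O(L)$ queries. ∎

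Lemmas 2 to 5 together give the learning theorem.

**Theorem 6.** *Let $\Lambda\ge\||A|\|$ be given, let $\delta,\xi\in(0,1]$, and put $L=\ln(2(n+d)/(\delta\xi))$. A randomized algorithm makes $O(\delta^{-2}L^7)$ queries and returns a matrix $\hat A$ such that, with probability at least $1-\xi$,*

$$\|A-\hat A\|\le\delta\Lambda.$$

*Proof.* One query gives one product with

$$S=\frac1{8\Lambda}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$

Apply Lemma 2 with failure probability $\xi/2$. Then run Algorithm 1 with parameter $\delta/832$, allowing failure probability $\xi/(2T)$ in each round. Return the upper right block of $8\Lambda\bar B$. ∎

**Remark.** Randomness is used only in the Cauchy sketch and in the start vector of the power method. Step 3 of Algorithm 1 is an explicit convex program with $O(N^2)$ variables, and it needs no queries.

## 4 Application to Risk Minimization

We first show that the number of queries depends only on the size of the residual. Treating the model implicitly and the residual explicitly follows [6, 7]. The iteration is Tseng's [19].

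**Lemma 7.** *Let $J(w)=\Omega(w)+R(Mw)$, where $\Omega$ is closed and 1-strongly convex, and $R$ is convex with 1-Lipschitz gradient. Suppose a known matrix $\hat M$ satisfies $\|M-\hat M\|\le\beta$, where $\beta\ge1$. Then (2) can be achieved with $O(\beta\log(2\beta/\epsilon))$ queries to $M$.*

*Proof.* Let $R^\star$ be the Fenchel conjugate of $R$. The function

$$\mathcal L(w,\alpha)=\Omega(w)+\langle\alpha,Mw\rangle-R^\star(\alpha)$$

is 1-strongly convex in $w$ and 1-strongly concave in $\alpha$. Its saddle point is $x^*=(w^*,\alpha^*)$, with $\alpha^*=\nabla R(Mw^*)$. Put $E=M-\hat M$ and

$$\mathcal T(w,\alpha)=\big(\partial\Omega(w)+\hat M^\top\alpha,\ \partial R^\star(\alpha)-\hat Mw\big),\qquad\mathcal E(w,\alpha)=(E^\top\alpha,-Ew).$$

The operator $\mathcal T$ is known and maximal monotone. The sum $\mathcal T+\mathcal E$ is 1-strongly monotone, and $x^*$ is its zero. With $\eta=1/(2\beta)$, iterate

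$$y=(I+\eta\mathcal T)^{-1}(x-\eta\mathcal Ex),\qquad x^+=y-\eta\mathcal E(y-x).$$

An iteration makes two queries, and $v:=(x-x^+)/\eta$ belongs to $(\mathcal T+\mathcal E)y$. Therefore

$$
\begin{aligned}
\|x^+-x^*\|^2-\|x-x^*\|^2&=\|x^+-y\|^2-\|x-y\|^2-2\eta\langle v,y-x^*\rangle\\
&\le-\tfrac34\|x-y\|^2-2\eta\|y-x^*\|^2\\
&\le-\tfrac\eta2\|x-x^*\|^2 .
\end{aligned}
$$

Write $y=(w,\alpha)$. Strong convexity and concavity bound its duality gap, so

$$J(w)-J^*\le\tfrac12\|v\|^2\le8\beta^2\|x-x^*\|^2.$$

Start from $x_0=(w_0,\nabla R(Mw_0))$. We have $-M^\top\alpha^*\in\partial\Omega(w^*)$. Strong convexity of $\Omega$ and smoothness of $R$ then give $\frac12\|x_0-x^*\|^2\le J(w_0)-J^*$. So after $k$ iterations the relative error is at most $16\beta^2(1-\frac1{4\beta})^k$. ∎

### 4.1 Smooth losses

**Theorem 8.** *Problem S can be solved with $O\big(\kappa^{1/3}(\log^7(2nd\kappa)+\log\frac1\epsilon)\big)$ randomized queries.*

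*Proof.* Change the variable to $\sqrt\lambda\,w$. Set $M=A/\sqrt{n\lambda}$ and $R(z)=\frac1n\sum_j\ell_j(\sqrt n\,z_j)$. The problem now has the form in Lemma 7, and $\||M|\|\le\sqrt\kappa$. Apply Theorem 6 with $\delta=\kappa^{-1/6}$, and then Lemma 7 with $\beta=\kappa^{1/3}$. ∎

### 4.2 Choosing the prox-function on an $\ell_p$ ball

For $p>2$, the Euclidean radius of the $\ell_p$ ball grows with $d$. We avoid this by choosing a diagonal prox-function from the data. Zhang, Saha and Vishwanathan [20] use this device when smoothing an empirical risk. Our weights are close to those of Pock and Chambolle [11].

**Theorem 9.** *For every $p\in[2,\infty]$, Problem L$_p$ can be solved with $O(\epsilon^{-2/3}\log^7(2nd/\epsilon))$ randomized queries. If the $\ell_j'$ are also 1-Lipschitz, the factor $\epsilon^{-2/3}$ improves to $\epsilon^{-1/3}$. The constants do not depend on $p$.*

*Proof.* Let $c=\frac1n|A|^\top\mathbf 1$. By the triangle inequality, $\|c\|_q\le1$. Estimate $c$ by Property 1 and add $1/d$ to each entry. The result $\bar c$ is positive and satisfies $c\le\bar c$ and $\|\bar c\|_q\le5$.

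Put $D=\operatorname{diag}(\bar c_i^{\,2-q})$. Since $(2-q)/q+2/p=1$, Hölder's inequality gives

$$w^\top Dw\le\|\bar c\|_q^{2-q}\|w\|_p^2\le5\quad\text{on }\operatorname{dom}\Omega.\tag{11}$$

Cauchy–Schwarz, followed by Jensen's inequality for the concave map $t\mapsto t^{2-q}$, gives

$$\frac1n\||A|v\|^2\le\frac1n\sum_j\|a_j\|_q^q\sum_i|A_{ji}|^{2-q}v_i^2\le v^\top Dv.\tag{12}$$

Now replace each loss by its Moreau envelope with parameter $\epsilon/2$, as in [2]. The envelope has a $(2/\epsilon)$-Lipschitz derivative and lies below the loss by at most $\epsilon/4$. Also add $\frac\epsilon{20}w^\top Dw$ to $\Omega$. By (11), the new objective $\bar J$ is within $\epsilon/4$ of $J$. So it suffices to minimize $\bar J$ to additive error $\epsilon/2$.

By (12), in the variable $D^{1/2}w$ the objective $\frac\epsilon2\bar J$ is an instance of Problem S with $\kappa=20/\epsilon^2$. Starting from a minimizer of $\Omega$, the initial gap of $\bar J$ is at most 3. Theorem 8 completes the proof. For smooth losses we skip the envelope, and then $\kappa=10/\epsilon$. ∎

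### 4.3 Nonnegative kernels

**Theorem 10.** *Problem K can be solved with $O\big(\kappa^{2/5}(\log^7(2d\kappa)+\log\frac1\epsilon)\big)$ randomized queries.*

*Proof.* Apply Theorem 6 to $H$ with $\delta=\kappa^{-1/5}$, and symmetrize the output. This gives $\|H-\hat H\|\le\kappa^{4/5}\lambda$. The known matrix $P=\hat H+\kappa^{4/5}\lambda I$ then satisfies

$$H\preceq P\preceq(1+2\kappa^{4/5})H.$$

Conjugate gradients preconditioned by $P$ needs $O(\kappa^{2/5}\log(2/\epsilon))$ products with $H$. ∎

## 5 Lower Bounds

Throughout this section $\kappa$ and $1/\epsilon$ are large. For Problems S and K we take $w_0=0$ and accuracy $\kappa^{-2}$. All instances have dimension polynomial in $\kappa$ or $1/\epsilon$, so the logarithms in Section 4 do not affect the separations.

### 5.1 Deterministic algorithms

We use a resisting oracle on a chain, as in [3, 8]. To preserve signs and $\ell_p$ norms, we confine each link to its own block of coordinates.

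Split $n=d=kb$ coordinates into $k$ blocks of size $b=2k+2$. Call a unit vector *flat on block $j$* if it is supported there, sums to zero, and has entries of magnitude at most $\sqrt{2/b}$. Such a vector has $\ell_1$ norm at least $\sqrt{b/2}$.

**Lemma 11.** *Fix a matrix $A_0$, a vector $f_1$ flat on block 1, and a deterministic algorithm making $k-1$ queries. There are vectors $f_j$ for $j\ge2$ and $g_j$ for $j\ge1$, flat on block $j$, such that on*

$$A=A_0+\sum_{j=1}^kf_j(g_j-g_{j-1})^\top,\qquad g_0:=0,\tag{13}$$

*the output of the algorithm is orthogonal to $g_k$.*

*Proof.* A flat vector can be chosen orthogonal to any $k$ given vectors. To see this, intersect $[-1,1]^b$ with the at most $k+1=b/2$ required hyperplanes. A vertex of this polytope has at least $b/2$ entries equal to $\pm1$. Normalize it.

On receiving the query $(w_t,\alpha_t)$, choose $g_t$ orthogonal to $w_1,\dots,w_t$, and choose $f_{t+1}$ orthogonal to $\alpha_1,\dots,\alpha_t$. All vectors chosen later will also be orthogonal to this query. So $Aw_t$ and $A^\top\alpha_t$ are already determined, and we return them. At the end, choose $g_k$ orthogonal to $w_1,\dots,w_{k-1}$ and to the output. ∎

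**Theorem 12.** *A deterministic algorithm needs $\Omega(\sqrt\kappa)$ queries for Problem S, even for ridge regression with $A\ge0$. It needs $\Omega(\sqrt\kappa)$ queries for Problem K, and $\Omega(\epsilon^{-p/(p+1)})$ queries for Problem L$_p$.*

*Proof.* Let $w$ be the output in Lemma 11, and write $c_j=\langle g_j,w\rangle$ for $j\ge1$. Then $c_k=0$.

*Problem S.* Let $A_0$ have entries $2/b$ on the blocks $(j,j)$ and $(j,j-1)$, and zeros elsewhere. Then $A\ge0$ and $\|A\|\le6$. Also $A_0g_j=0$ and $A_0^\top f_j=0$. Define

$$2nJ(w)=\frac{\|w\|^2}{2k^2}+\|Aw-f_1\|^2,$$

for which we may take $\kappa=72k^2$. This expression equals 1 at zero and $1/(2k)$ at $\sum_jg_j$. With $c_0=1$, its value at the output is at least $\sum_j(c_j-c_{j-1})^2\ge1/k$. So the relative error is at least $1/(2k)$.

*Problem K.* The same objective has a Hessian proportional to $A^\top A+I/(2k^2)$. This matrix is entrywise nonnegative and has condition number at most $73k^2$. A product with it costs two queries to $A$, and the linear term costs one.

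*Problem L$_p$.* Take $A_0=0$ and $\gamma=b^{1/p}/4$. Each row of $A$ has at most $2b$ nonzero entries, each of magnitude at most $2/b$. So the rows of $\gamma A$ lie in the unit $\ell_q$ ball. With $\theta=\sqrt{b/2}\,n^{-1/p}$, minimize

$$J(w)=\frac\gamma n\|Aw-\theta f_1\|_1$$

over the unit $\ell_p$ ball. The point $\theta\sum_jg_j$ is feasible and has value zero. With $c_0=\theta$, the output has value at least

$$\frac\gamma n\sqrt{b/2}\,\sum_j|c_j-c_{j-1}|\ge\frac{\gamma\theta}n\sqrt{b/2}=\frac18k^{-1-1/p}.\qquad∎$$

### 5.2 Randomized algorithms

As in [4], we use the fact that a few queries cannot rule out that a Gaussian matrix is nearly singular. The next lemma allows products on both sides and a nonzero mean.

**Lemma 13.** *Let $m\ge10$ and $A=G+s\mathbf 1\mathbf 1^\top$, where $G$ is an $m\times m$ standard Gaussian matrix and $s$ is fixed. Let $y\sim\mathcal N(0,I_m)$ be independent of $G$. If an algorithm receives $y$, makes at most $m/8$ queries and returns $w$, then for every $\rho>0$,*

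$$\Pr(\|Aw-y\|\le\rho)\le3\rho.$$

*Proof.* Fix the internal randomness, and append the query $(w,\mathbf 1)$. Let $V$ and $U$ be the spans of the right and left query vectors. Let $\mathcal F$ be the transcript, including $y$. Each answer is a linear observation of $G$, chosen from earlier observations. By induction, given $\mathcal F$, the block of $G$ from $V^\perp$ to $U^\perp$ is still standard Gaussian.

Put $m'=\lceil m/2\rceil$, and choose from $\mathcal F$ an $m'$-dimensional subspace $Y\subseteq(U+AV)^\perp$. Writing $\Pi$ for orthogonal projections, we have

$$\Pi_YA=\Pi_YG\,\Pi_{V^\perp}.$$

Given $\mathcal F$, this block is independent of $\Pi_{Y^\perp}A$. Condition on the latter too, and choose an $m'$-dimensional subspace $X$ of its kernel. On $X$, the map $A$ is the contraction $\Pi_{V^\perp}$ followed by an $m'\times m'$ standard Gaussian matrix $G'$. Hence

$$\Pr(\sigma_{\min}(A)\le\tau\mid\mathcal F)\ge\Pr(\sigma_{\min}(G')\le\tau).\tag{14}$$

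The event $\mathcal A_R=\{\|Aw-y\|\le\rho,\ \|w\|\le R\}$ is determined by $\mathcal F$. Let $\alpha$ be a unit left singular vector for $\sigma_{\min}(A)$, chosen as a function of $A$. If $\mathcal A_R$ holds and $\sigma_{\min}(A)\le\tau$, then $|\langle\alpha,y\rangle|\le\rho+R\tau$. But $\langle\alpha,y\rangle$ is standard Gaussian and independent of $A$. By (14) and Fact A2,

$$\Pr(\mathcal A_R)\,\Pr(\sigma_{\min}(G')\le\tau)\le2.35\,\tau\sqrt m\cdot\sqrt{2/\pi}\,(\rho+R\tau).$$

Divide by $\tau$ and let $\tau\to0$. By Fact A3,

$$\Pr(\mathcal A_R)\le1.88\,\rho\sqrt{m/(m'-1)}\le3\rho.$$

Finally let $R\to\infty$. ∎

**Theorem 14.** *A randomized algorithm needs $\tilde\Omega(\kappa^{1/3})$ queries for Problem S, even for ridge regression with $A\ge0$. It needs $\tilde\Omega(\kappa^{2/5})$ queries for Problem K, and $\tilde\Omega(\epsilon^{-2/3})$ queries for Problem L$_p$, for every $p\in[2,\infty]$.*

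*Proof.* Take $\rho=1/20$ and $m$ large. In each case we show that a solver attains the residual $\rho$ in Lemma 13 with probability above $0.15$. It must therefore use $\Omega(m)$ queries.

Let $\bar w$ be the exact solution of the system in that lemma. By Fact A2, with probability at least $0.95$ we have $\|y\|^2\le2m$ and $\|\bar w\|\le20\|y\|$. In each case below, these two events and the further events listed hold together with probability at least $0.9$, by Fact A2 and standard Gaussian tail bounds. The constant $C$ is sufficiently large.

*Problem S.* Take $s=3\sqrt{\ln m}$, and suppose $\max_{i,j}|G_{ij}|\le s$. Then $A\ge0$ and $\|A\|\le2sm$. Let $n=m$ and

$$2nJ(w)=\frac{\rho^2}{1600m}\|w\|^2+\|Aw-y\|^2.$$

This is an instance with $\kappa=\Theta(m^3\log m)$. The expression is at most $\rho^2/2$ at $\bar w$ and at most $2m$ at zero. So relative accuracy $\kappa^{-2}$ implies $\|Aw-y\|\le\rho$. This happens with probability at least $0.6$.

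*Problem K.* Use the lemma with $s=0$. Put $t=C\sqrt{m\ln m}$ and $H=G^\top G+t\mathbf 1\mathbf 1^\top$. Suppose the off-diagonal entries of $G^\top G$ have magnitude at most $t$, and the singular values of $G$ lie in $[1/(100\sqrt m),\,3\sqrt m]$. Then $H\ge0$, and we may take $\kappa=\Theta(tm^2)$.

Run the solver independently on the right-hand sides $G^\top y$ and $\mathbf 1$, obtaining $w_1$ and $w_2$. The exact solutions satisfy

$$\|w_1^*\|_H\le\|y\|,\qquad\|w_2^*\|_H\le t^{-1/2},\qquad\bar w=w_1^*+\theta w_2^*,$$

where $\|v\|_H^2=v^\top Hv$ and $\theta=t\langle\mathbf 1,\bar w\rangle=O(tm)$. We also have $\|Gv\|\le\|v\|_H$. So if both runs succeed, then

$$\|G(w_1+\theta w_2)-y\|\le\kappa^{-1}\big(\|y\|+|\theta|t^{-1/2}\big)\le\rho.$$

Two more queries give $Gw_1$ and $Gw_2$, from which the best coefficient is found by least squares. The success probability is at least $0.9\cdot4/9=0.4$.

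*Problem L$_p$.* Again take $s=0$, and let $Q$ be the $n\times m$ matrix of Fact A4. Each row of $QG$ has law $\mathcal N(0,mI)$. Suppose all these rows have Euclidean norm at most $2m$. Their $\ell_q$ norms are then at most $\Gamma=2m^{1/q+1/2}$.

The direction of $\bar w$ is uniform on the sphere. So we may also suppose that $\|\bar w\|_p\le\Delta:=Cm^{1/p}\sqrt{\ln m}$. On the unit $\ell_p$ ball, consider

$$J(w)=\frac1n\Big\|\frac{QG}\Gamma w-\frac{Qy}{\Gamma\Delta}\Big\|_1.$$

Its minimum is zero. By Fact A4, $J(w)\le\epsilon$ implies

$$\|G(\Delta w)-y\|\le\sqrt3\,\Gamma\Delta\,\epsilon=O(\epsilon\,m^{3/2}\sqrt{\log m}).$$

This is at most $\rho$ for some $m=\Theta((\epsilon^2\log\frac1\epsilon)^{-1/3})$. Each query to $QG$ costs one query to $G$. ∎

## 6 Discussion

Theorems 8 to 10 and Theorem 14 determine the randomized complexity of all three problems up to logarithms. They also show that the exponent 2 in Theorem 6 cannot be lowered. For nonnegative data, Theorem 12 shows that the classical methods are optimal among deterministic algorithms. The improvement is therefore due to randomization alone.

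These are bounds on queries in exact arithmetic. Our algorithms store a dense model and solve convex programs over it, so we claim no improvement in running time. We have not optimized the powers of the logarithm. The results also concern average losses. For the maximum loss studied in [8], the weights on the examples are not known in advance, and our method does not settle the case $p>2$.

## A Facts from Convex Analysis and Probability

**Fact A1** [21]. *For $1<r\le2$, the function $f(v)=\|v\|_r^2$ satisfies*

$$f(v')\ge f(v)+\langle\nabla f(v),v'-v\rangle+(r-1)\|v'-v\|_r^2.$$

**Fact A2** [22]. *Let $A$ be a fixed $m\times m$ matrix plus a standard Gaussian matrix. For every unit vector $v$ and all $t,\tau>0$,*

$$\Pr(\|A^{-1}v\|>t)\le\frac{\sqrt{2/\pi}}t,\qquad\Pr(\sigma_{\min}(A)\le\tau)\le2.35\,\tau\sqrt m.$$

**Fact A3** (from the exact density in [23]). *For an $m\times m$ standard Gaussian matrix $G$,*

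$$\lim_{\tau\downarrow0}\frac{\Pr(\sigma_{\min}(G)\le\tau)}\tau=\frac{\sqrt2\,\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}\ge\sqrt{m-1}.$$

**Fact A4** [24]. *There is a matrix $Q\in\{\pm1\}^{n\times m}$ with $n=O(m^2)$ such that a uniformly random row has unbiased, four-wise independent entries. Consequently $\frac1n\|Qv\|_1\ge\|v\|/\sqrt3$ for all $v$.*

The last inequality follows from Hölder's inequality, since a random entry of $Qv$ has second moment $\|v\|^2$ and fourth moment at most $3\|v\|^4$.
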